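# A DIMENSION OBSTRUCTION TO THE SOLUTION CONTINUITY OF PARAMETRIC GENERALIZED SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study differentiable, strictly monotone, cone-convex generalized systems on compact convex subsets of $\mathbb R^n$, with values in a locally convex space ordered by a solid cone. Suppose that the set of weak efficient solutions at which linear independence of the constraints or strict complementarity fails is empty, or has codimension at least two in the weak efficient solution set. We prove that the weak efficient solutions which are not properly efficient then form a set of topological codimension exactly one. Consequently, the proper efficient solution mappings of such a system are upper semicontinuous under linear perturbations if and only if the system has a single solution. Examples show that "two" cannot be replaced by "one" and that differentiability cannot be dropped.

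**Key words:** *upper semicontinuity, proper efficiency, parametric generalized systems, covering dimension, scalarization*

**Mathematics Subject Classification:** *49K40, 90C31, 90C29, 54F45*

---

## 1 Introduction

A strictly monotone vector equilibrium problem, or generalized system, has one solution for each choice of scalarizing weights. Much of the stability theory of these problems rests on this fact. Lee et al. [16] used it for strongly monotone vector variational inequalities. Gong and Yao [11] derived from it the lower semicontinuity of the efficient solution mapping, and Gong [10] proved the continuity of the weak efficient solution mapping.

Chen and Li [4] removed a uniform compactness assumption from [10, 11]. They also stated that the efficient solution mapping and four proper efficient solution mappings are upper semicontinuous [4, Theorems 3.3 and 5.1–5.3]. Their argument picks a weight for each member of a net and then treats that weight as fixed. These upper semicontinuity statements are false, as Example 2.3 shows. Their lower semicontinuity results are not affected. The obstacle is the set of *improper solutions*, that is, weak efficient solutions which are not properly efficient. To know how much of the statements can be saved, one has to know how small this set can be.

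Individual problems with improper solutions are well known; see, for instance, [14, Example 5.1]. The closest general results that we know concern unconstrained vector optimization. Hamada et al. [13] proved that the Pareto set of $m$ strongly convex $C^2$ functions is diffeomorphic to a simplex, face by face, if the Jacobian has rank $m-1$ on it. The improper solutions are then the boundary of that simplex. Without the rank condition, Mizota et al. [17] obtained a continuous surjection from the simplex, but this does not force an improper solution to exist. Gebken et al. [7] showed, under nondegeneracy conditions on the derivatives, that the edge of the Pareto critical set consists of points with no strictly positive multiplier. They also showed that the remaining points need not form a manifold.

Here we prove the formula
$$\dim(\text{improper solutions})=\dim(\text{weak efficient solutions})-1$$
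for differentiable systems in $\mathbb R^n$ that satisfy the hypotheses of [4]. The only further assumption is that the irregular solutions (Definition 3.3) are absent or have codimension at least two in the solution set. This holds, in particular, when all solutions are interior points of the feasible set. We need no rank condition, second derivatives or objective function, and the number of criteria may be infinite. The main point is the lower bound. The upper bound adapts an argument for Z-sets [1, 12].

It follows that every system of this class with more than one solution becomes a counterexample to the statements on proper efficiency in [4] once it is perturbed linearly. For vector variational inequalities with interior solutions, the same is true of the statement on efficient solutions.

Section 2 fixes the setting and collects the topological tools. Section 3 proves the dimension formula and tests its assumptions. Sections 4 and 5 apply it to proper efficient solutions and to efficient solutions, respectively.

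## 2 Preliminaries

Let $Y\ne\{0\}$ be a real locally convex Hausdorff space, and let $C\subset Y$ be a pointed closed convex cone with a base and with nonempty interior. Write $C^*$ for its dual cone and $C^\sharp$ for the set of continuous linear functionals that are positive on $C\setminus\{0\}$. The symbol $\mathbb B(x,\varepsilon)$ denotes an open ball in $\mathbb R^n$, and ri denotes relative interior.

Let $\Lambda$ be a metric space, let $A(\mu)\subset B\subset\mathbb R^n$ for $\mu\in\Lambda$, and let
$$F(x,y,\mu)=\psi(y,\mu)+\varphi(x,y,\mu)-\psi(x,\mu),$$
where $\psi:B\times\Lambda\to Y$ and $\varphi:B\times B\times\Lambda\to Y$. We call this parametric generalized system (PGS) *admissible* if it satisfies the hypotheses of [4, Lemma 3.1]:

(A1) $A(\cdot)$ is continuous and has nonempty compact convex values.

(A2) $\psi$ and $\varphi$ are continuous.

(A3) $\varphi(x,x,\mu)=0$ on $A(\mu)$, and $\varphi(x,y,\mu)+\varphi(y,x,\mu)\in-\operatorname{int}C$ for distinct $x,y\in A(\mu)$.

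(A4) $F(x,\cdot,\mu)$ is $C$-convex on $A(\mu)$ for each $x\in A(\mu)$.

All systems below are admissible. The efficient and weak efficient solution sets are
$$V(\mu)=\{x\in A(\mu)\mid F(x,y,\mu)\notin-C\setminus\{0\},\ \forall y\in A(\mu)\},$$
$$V_W(\mu)=\{x\in A(\mu)\mid F(x,y,\mu)\notin-\operatorname{int}C,\ \forall y\in A(\mu)\}.$$
A set-valued mapping is upper semicontinuous (u.s.c) at $\mu_0$ if every open set containing its value at $\mu_0$ contains its values at all nearby parameters.

Fix $e\in\operatorname{int}C$ and give $\Delta=\{f\in C^*\mid f(e)=1\}$ the weak\* topology. Each $f\in\Delta$ satisfies $|f|\le1$ on the neighborhood $(C-e)\cap(e-C)$ of $0$. Hence $\Delta$ is compact, and $(f,y)\mapsto f(y)$ is continuous on $\Delta\times Y$. When $C=\mathbb R^m_+$ we take $e=(1,\dots,1)$.

The globally, Henig, super and cone-Benson efficient solution sets $V_G,V_H,V_S,V_{c-B}$ are defined in [4, Section 5]. We use them only through the following known formulas.

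**Lemma 2.1** ([11, Lemma 2.1], [9, Theorems 2.1 and 2.3]; see also [4]). *For each $f\in\Delta$ and $\mu\in\Lambda$, exactly one point $x=\xi(f,\mu)$ of $A(\mu)$ satisfies $f(F(x,y,\mu))\ge0$ for all $y\in A(\mu)$. Moreover,*
$$V_W(\mu)=\xi(\Delta,\mu),\qquad V_G(\mu)=\xi(\Delta\cap C^\sharp,\mu),\qquad V_H(\mu)=\xi(\Delta\cap C^\triangle,\mu),$$
*where $C^\triangle$ consists of the functionals with positive infimum on the base. If the base is bounded, then $V_S(\mu)=\xi(\Delta\cap\operatorname{int}C^*,\mu)$, with the interior taken in the strong topology. If the base is weakly compact, then $V_{c-B}(\mu)=V_S(\mu)$.*

Thus each proper efficient solution set has the form $S(\mu)=\xi(\Theta,\mu)$, where
$$\emptyset\ne\Theta\subset\Delta\cap C^\sharp,\qquad t\Theta+(1-t)\Delta\subset\Theta\quad(0<t\le1).\tag{2.1}$$
We fix any $\Theta$ satisfying (2.1). It is convex and dense in $\Delta$, and $S(\mu)\subset V(\mu)\subset V_W(\mu)$. The improper solution set is
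$$D(\mu)=V_W(\mu)\setminus S(\mu).$$

The next lemma is a routine variant of [4, Lemma 3.1].

**Lemma 2.2.** *The mapping $\xi$ is continuous on $\Delta\times\Lambda$. The set $V_W(\mu)=\operatorname{cl}S(\mu)$ is compact and path-connected. The mappings $S,V,V_W$ are Hausdorff continuous, and $V_W$ is u.s.c.*

*Proof.* Let $(f_\alpha,\mu_\alpha)\to(f,\mu)$ and $x_\alpha=\xi(f_\alpha,\mu_\alpha)$. By (A1), every subnet of $\{x_\alpha\}$ has a further subnet converging to some $x\in A(\mu)$. Also, every $y\in A(\mu)$ is a limit of points $y_\alpha\in A(\mu_\alpha)$. Passing to the limit in $f_\alpha(F(x_\alpha,y_\alpha,\mu_\alpha))\ge0$ gives $x=\xi(f,\mu)$. So $\xi$ is continuous. Since $\Delta$ is compact, $\xi(\cdot,\mu')\to\xi(\cdot,\mu)$ uniformly as $\mu'\to\mu$. The remaining claims follow from this and the density of $\Theta$ in the convex set $\Delta$. □

**Example 2.3.** Let $C=\mathbb R^2_+$, $\Lambda=[-\frac12,\frac12]$, $A(\mu)=[-2,2]$, $\psi=0$ and
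$$\varphi(x,y,\mu)=(y-x)\,(x-\mu+1,\ x-\mu-1).$$
All assumptions of [4, Theorems 3.3 and 5.1–5.3] hold, and $\xi((t,1-t),\mu)=\mu+1-2t$. The points $\mu\pm1$ are not efficient, as $y=\mu$ shows. Therefore $V(\mu)$ and all four proper efficient solution sets equal $(\mu-1,\mu+1)$. This open interval contains none of its nonzero translates, so the five mappings are nowhere u.s.c.

We write dim for covering dimension, with $\dim\emptyset=-1$. For $E\subset\mathbb R^n$, put $\dim_xE=\min_{\varepsilon>0}\dim(E\cap\mathbb B(x,\varepsilon))$. We use four classical facts about separable metric spaces; see [6] for (D1)–(D3) and [15] for (D4).

(D1) Dimension is monotone under inclusion. A countable union of $F_\sigma$ subsets of dimension at most $k$ has dimension at most $k$.

(D2) A subset of $\mathbb R^j$ has dimension $j$ if and only if it has nonempty interior.

(D3) Let $E$ be compact. Suppose that, for every $\varepsilon>0$, it admits a continuous map with fibers of diameter less than $\varepsilon$ into a space of dimension at most $k$. Then $\dim E\le k$.

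(D4) If $E$ is nonempty and compact, then $\dim(E\times[0,1])=\dim E+1$.

Manifolds below are topological and have no boundary. The following proposition is a form of the no-retraction principle.

**Proposition 2.4.** *Let $K$ be a compact metric space and let $d\ge1$. Let $O\subset M\subset U$ be open subsets of $K$, where $M$ is a $d$-manifold and $O$ is homeomorphic to $\mathbb R^d$. Suppose that a homotopy $h_t:K\to K$, $0\le t\le t_0$, satisfies*
$$h_0=\mathrm{id},\qquad h_t(K\setminus U)\cap O=\emptyset\ \text{ for all }t,\qquad h_{t_0}(K)\cap O=\emptyset.$$
*Then $Z=(U\cap\operatorname{cl}M)\setminus M$ has dimension at least $d-1$.*

*Proof.* We use Čech cohomology with coefficients in $\mathbb Z/2$, writing $H_c^*$ for compact supports [2]. Suppose that $\dim Z\le d-2$. Then $H_c^{d-1}(Z)=0$, so the second map in the exact sequence
$$H_c^{d-1}(Z)\to H_c^d(M)\to H_c^d(U\cap\operatorname{cl}M)$$
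is injective. That map factors through $H_c^d(U)$. Hence $H_c^d(M)\to H_c^d(U)$ is injective.

By Poincaré duality, $H_c^d(O)\to H_c^d(M)$ corresponds to $H_0(O)\to H_0(M)$ and is nonzero. Therefore $H_c^d(O)\to H_c^d(U)$ is nonzero. This is the map
$$\check H^d(K,K\setminus O)\to\check H^d(K,K\setminus U)$$
induced by $h_0$. As a map of pairs, $h_0$ is homotopic to $h_{t_0}$, whose image lies in $K\setminus O$. So the induced map is zero, a contradiction. □

## 3 Dimension of the Improper Solution Set

Throughout this section $\mu$ is fixed and omitted, and $K=V_W$. The fibers of $\xi:\Delta\to K$ are compact, and they are convex by the definition of $\xi$. We shall use the following property repeatedly.

(P) If an open set $W\subset\Delta$ contains $\xi^{-1}(x)$, then it contains $\xi^{-1}(U)$ for some open neighborhood $U$ of $x$ in $K$.

Indeed, one can take $U=K\setminus\xi(\Delta\setminus W)$.

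We first deform $K$ into $S$, using approximate selections in the manner of Cellina [3].

**Lemma 3.1.** *There is a homotopy $h_t:K\to K$, $0\le t\le1$, such that $h_0=\mathrm{id}$, $h_1$ is constant, and $h_t(K)\subset S$ for $t>0$.*

*Proof.* For $k\ge2$, cover $K$ by finitely many balls $\mathbb B(\xi(f_i),1/k)$ with $f_i\in\Theta$. Take a subordinate partition of unity $\{p_i\}$ and put $s(x,1/k)=\sum_ip_i(x)f_i$. Let $s(\cdot,1)$ be a constant in $\Theta$, and extend $s$ affinely in $t$ on each interval $[1/(k+1),1/k]$. Then $s:K\times(0,1]\to\Theta$ is continuous, and
$$s(x,t)\in\operatorname{conv}\xi^{-1}(\mathbb B(x,1/k))\qquad(0<t\le1/k,\ k\ge2).\tag{3.1}$$
Put $h_t(x)=\xi(s(x,t))$. It remains to prove that $h_t\to\mathrm{id}$ uniformly as $t\to0$.

Let $\varepsilon>0$. Each compact convex fiber $\xi^{-1}(z)$ has a convex open neighborhood $W_z$ in $\Delta$ with $\xi(W_z)\subset\mathbb B(z,\varepsilon/2)$. By (P), choose an open $U_z\ni z$ with $\xi^{-1}(U_z)\subset W_z$. By the Lebesgue number lemma, for large $k$ every set $K\cap\mathbb B(x,1/k)$ lies in some $U_z$. For $t\le1/k$, (3.1) then shows that both $x$ and $h_t(x)$ belong to $\xi(W_z)$. Thus $|h_t(x)-x|<\varepsilon$. □

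The next lemma is the Z-set inequality of Bestvina and Mess [1] in our setting. An elementary approach that needs only a homotopy is due to Guilbault and Tirel [12].

**Lemma 3.2.** *Let $U$ be a nonempty open subset of $K$. Then $\dim U=\dim(U\cap S)$, and every compact $E\subset U\cap D$ satisfies $\dim E\le\dim U-1$.*

*Proof.* For small $t>0$, $h_t$ maps a given compact subset of $U$ into $U\cap S$ with arbitrarily small fibers. The first claim follows from (D3) and (D1).

Let $E\subset U\cap D$ be nonempty and compact, and let $N\in\mathbb N$. Choose $t_0>0$ such that $h_t(E)\subset U$ and $|h_t(x)-x|<1/N$ for $x\in E$ and $t\le t_0$. Choose inductively $t_0>t_1>\dots>t_N>0$ such that
$$\bigcup_{0\le t\le t_{k+1}}h_t(E)\quad\text{and}\quad\bigcup_{t_k\le t\le t_0}h_t(E)$$
are disjoint. This is possible because the second set is a compact subset of $S$, and hence misses $E$.

Let $\tau:[0,1]\to[t_N,t_0]$ be continuous and decreasing, with $\tau(k/N)=t_k$. If $h_{\tau(u)}(x)=h_{\tau(u')}(x')$ with $x,x'\in E$, then $|x-x'|<2/N$ and $|u-u'|<2/N$. By (D3), $\dim(E\times[0,1])\le\dim U$. Now apply (D4). □

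For the lower bound we need derivatives. We call the system *differentiable* if there are linear maps $T(x):\mathbb R^n\to Y$ such that $x\mapsto T(x)u$ is continuous on $A$ for every $u$, and
$$\lim_{t\downarrow0}t^{-1}F(x,x+t(y-x))=T(x)(y-x)\qquad(x,y\in A).$$
Every admissible vector variational inequality $F(x,y)=T(x)(y-x)$ with continuous $T$ is differentiable.

Let $T_f(x)\in\mathbb R^n$ represent $f\circ T(x)$. It is continuous in $(x,f)$ and affine in $f$. The function $f(F(x,\cdot))$ is convex and vanishes at $x$. Hence
$$\xi(f)=x\iff-T_f(x)\in N_A(x),\tag{3.2}$$
where $N_A(x)$ is the normal cone.

**Definition 3.3.** A solution $x\in K$ of a differentiable system is *regular* if the following conditions hold.

(i) Near $x$, the set $A$ is described by $C^1$ inequalities $g_1\le0,\dots,g_p\le0$, where $p\ge0$, all $g_k(x)=0$, and the gradients $\nabla g_k(x)$ are linearly independent.

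(ii) For every $f\in\xi^{-1}(x)$, all multipliers in $T_f(x)+\sum_k\lambda_k\nabla g_k(x)=0$ are positive.

Let $R$ be the set of regular solutions, and let $\Gamma=K\setminus R$. The system is *almost regular* if it is differentiable and either $\Gamma=\emptyset$ or $\dim\Gamma\le\dim K-2$.

Solutions in $\operatorname{int}A$ are regular, with $p=0$. In the next two lemmas the system is differentiable. For $x\in R$, let $\Pi(x)$ be the orthogonal projection onto $N_A(x)^\perp$, and put
$$G(x,f)=\Pi(x)T_f(x),\qquad Q(x)=G(x,\Delta).$$

**Lemma 3.4.** *The set $R$ is open in $K$, and $G$ is continuous on $R\times\Delta$. For $x\in R$:*

(i) *$G(x,f)=0$ if and only if $\xi(f)=x$;*

(ii) *$x\in S$ if and only if $0\in\operatorname{ri}Q(x)$;*

(iii) *if $x\in D$, then $T(x)u\in C\setminus\{0\}$ for some $u\in N_A(x)^\perp$.*

*Proof.* Fix $x_0\in R$ and constraints $g_k$ as in Definition 3.3. For $x\in A$ near $x_0$ and $f\in\Delta$, decompose
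$$T_f(x)=-\sum_k\lambda_k(x,f)\nabla g_k(x)+\widetilde G(x,f),$$
where $\widetilde G(x,f)$ is orthogonal to all the gradients. The functions $\lambda_k$ and $\widetilde G$ are continuous.

By (P), for all $x\in K$ near $x_0$ we have $\lambda_k(x,f)>0$ for all $k$ and all $f\in\xi^{-1}(x)$. The cone $N_A(x)$ is generated by the active gradients, so (3.2) forces every constraint to be active at $x$. Thus these points are regular, and $G=\widetilde G$ at them. This proves openness and continuity.

By (3.2) and regularity,
$$\xi^{-1}(x)=\{f\mid G(x,f)=0,\ \lambda_k(x,f)\ge0\ \forall k\}=\{f\mid G(x,f)=0,\ \lambda_k(x,f)>0\ \forall k\}.$$
This set is nonempty, closed and open in the convex set $\{f\mid G(x,f)=0\}$. Hence (i) holds.

The set $G(x,\Theta)$ is convex and dense in $Q(x)$, so it contains $\operatorname{ri}Q(x)$. By (i), $0\in\operatorname{ri}Q(x)$ implies $x\in S$.

Otherwise, $0$ is a relative boundary point of $Q(x)$. There is then $u\in\operatorname{span}Q(x)$ such that $\langle u,G(x,f)\rangle=f(T(x)u)$ is nonnegative on $\Delta$ and not identically zero. Since $C$ is closed and convex, $T(x)u\in C\setminus\{0\}$. Therefore $\langle u,G(x,f)\rangle>0$ for every $f\in\Theta$, and $x\notin S$. This proves (ii) and (iii). □

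Define the *rank* of $x\in R$ as $\dim\operatorname{span}Q(x)$. Let $R_j$ be the set of points of rank $j$, and put $S_j=S\cap R_j$. The rank is lower semicontinuous, so $R_j$ is locally closed in $K$. If $R_0\ne\emptyset$, then $K$ is a singleton by Lemma 3.4(i).

The rank may vary along $K$. Part (iii) of the next lemma controls the proper solutions at which this happens, and it is the key step.

**Lemma 3.5.** *Let $j\ge1$, and let $R_j^\circ$ be the interior of $R_j$ in $K$.*

(i) *$S_j$ is open in $R_j$, and $\dim S_j\le j$.*

(ii) *$S\cap R_j^\circ$ is open in $K$ and is a $j$-manifold if nonempty.*

(iii) *$\dim(S_j\setminus R_j^\circ)\le j-1$.*

*Proof.* By (D1), it suffices to work near a point $x_0\in S_j$. Let $\pi$ be the orthogonal projection onto $L=\operatorname{span}Q(x_0)$. By Lemma 3.4(ii), there are $f_0,\dots,f_j\in\Delta$ such that the points $G(x_0,f_i)$ are the vertices of a $j$-simplex with $0$ in its relative interior. Put $\Sigma=\operatorname{ri}\operatorname{conv}\{f_0,\dots,f_j\}$ and identify $\Sigma$ affinely with an open subset of $\mathbb R^j$.

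For $x$ in an open neighborhood $U\subset R$ of $x_0$, the points $\pi G(x,f_i)$ still span such a simplex. Hence
$$\pi G(x,f)=J(x)(f-\sigma(x))\qquad(x\in U,\ f\in\Sigma),\tag{3.3}$$
where $\sigma(x)\in\Sigma$ and the linear isomorphism $J(x):\mathbb R^j\to L$ depend continuously on $x$.

If $x\in U\cap R_j$, then $\pi$ maps $\operatorname{span}Q(x)$ isomorphically onto $L$. Consequently $0\in\operatorname{ri}Q(x)$, and
$$\pi G(x,f)=0\iff\xi(f)=x\qquad(x\in U\cap R_j,\ f\in\Delta).\tag{3.4}$$
So $U\cap R_j\subset S$, and $\xi\circ\sigma$ is the identity on $U\cap R_j$. Thus $\sigma$ embeds this set in $\mathbb R^j$, which proves (i).

If $x_0\in R_j^\circ$, take $U\subset R_j$. By (3.3) and (3.4), $\sigma(U)=\Sigma\cap\xi^{-1}(U)$, which is open. This proves (ii).

For (iii), put $E=(U\cap R_j)\setminus R_j^\circ$. By (D2), it suffices to show that $\sigma(E)$ has empty interior. Suppose that it contains a closed ball $P$ with center $b$. Then $\xi(g)\in E$ and $\sigma(\xi(g))=g$ for all $g\in P$. For every $f\in\Delta$, define
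$$\Phi_f:P\to L,\qquad\Phi_f(g)=\pi G(\xi(g),f).$$
These maps depend continuously on $f$ in the uniform norm. By (3.4), $\Phi_f(g)=0$ exactly when $\xi(f)=\xi(g)$.

By (3.3), $\Phi_b(g)=J(\xi(g))(b-g)$. The homotopy
$$J\big(\xi(b+t(g-b))\big)(b-g),\qquad0\le t\le1,$$
has no zero on $\partial P$. Hence $\Phi_b$ has Brouwer degree $\pm1$ at $0$.

For every $f$ in the fiber $\xi^{-1}(\xi(b))$, the only zero of $\Phi_f$ is $b$, because $\xi$ is injective on $P$. The fiber is convex, so all these maps have degree $\pm1$. The degree remains defined and nonzero for $f$ in an open set $W\subset\Delta$ containing the fiber.

For each $f\in W$, the map $\Phi_f$ therefore has a zero, and so $\xi(f)\in\xi(P)\subset R_j$. By (P), a neighborhood of $\xi(b)$ in $K$ lies in $R_j$. This contradicts $\xi(b)\in E$. □

**Theorem 3.6.** *Let the system be admissible and differentiable.*

(i) *At every regular improper solution $x$, we have $\dim_xD=\dim_xV_W-1$.*

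(ii) *If the system is almost regular, then $\dim D=\dim(D\cap R)=\dim V_W-1$.*

*Proof.* If $K$ is a singleton, then $D=\emptyset$ and both claims hold. Otherwise $R_0=\emptyset$. Moreover, since $K$ is path-connected, each of its nonempty open subsets has positive dimension.

We prove the two parts together. For (i), let $U=K\cap\mathbb B(x,\varepsilon)$, with $\varepsilon$ so small that
$$U\subset R,\qquad\dim U=\dim_xK,\qquad\dim(U\cap D)=\dim_xD.$$
For (ii), let $U=K$. In both cases, $d=\dim U\ge1$ and $\dim(U\cap\Gamma)\le d-2$.

*The upper bound.* By Lemma 3.5(i), each set $U\cap(R_j\setminus S_j)$ is locally closed in $K$, hence $\sigma$-compact. Their union is $U\cap D\cap R$. By Lemma 3.2 and (D1), it has dimension at most $d-1$. Adding the $\sigma$-compact set $U\cap\Gamma$ gives $\dim(U\cap D)\le d-1$.

*The manifold of largest rank.* Since $\dim(U\cap\Gamma)<d$, the set $U\cap R$ is nonempty. Let $r$ be the largest rank on it. Then $U\cap R_r$ is open and nonempty. By the density of $S$ and Lemma 3.5(ii),
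$$M=U\cap S_r$$
is a nonempty $r$-manifold, open in $K$. Hence $r\le d$. On the other hand, Lemmas 3.2 and 3.5(i), together with (D1), give
$$d=\dim(U\cap S)\le\max\{d-2,r\}.$$
So $r=d$. In case (i), the same argument applies to every smaller ball about $x$, and therefore $x\in\operatorname{cl}M$.

*The lower bound.* We apply Proposition 2.4 with the homotopy of Lemma 3.1. In case (ii), take $t_0=1$ and an open $d$-cell $O\subset M$ that avoids the point $h_1(K)$.

In case (i), take $t_0>0$ such that $h_t$ moves every point by less than $\varepsilon/2$ for $t\le t_0$. The compact set $h_{t_0}(K)\subset S$ misses $x$. We can therefore choose an open $d$-cell
$$O\subset\big(M\cap\mathbb B(x,\varepsilon/2)\big)\setminus h_{t_0}(K).$$
No point of $K\setminus U$ enters $O$ during this homotopy.

In both cases, $Z=(U\cap\operatorname{cl}M)\setminus M$ has dimension at least $d-1$. A regular proper solution in $Z$ has some rank $j<d$ and is a limit of points of rank $d$. It therefore lies outside $R_j^\circ$. Consequently,
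$$Z\subset(U\cap D\cap R)\ \cup\ (U\cap\Gamma)\ \cup\ \bigcup_{j=1}^{d-1}(S_j\setminus R_j^\circ).$$
All sets on the right are $\sigma$-compact. By the assumption on $\Gamma$ and Lemma 3.5(iii), all except the first have dimension at most $d-2$. By (D1), $\dim(U\cap D\cap R)\ge d-1$. □

**Corollary 3.7.** *Let $q_1,\dots,q_m$ be differentiable strictly convex functions on $\mathbb R^n$, each having a minimizer. If their Pareto set has dimension $d$, then the Pareto solutions that are not properly efficient in the sense of Geoffrion form a set of dimension $d-1$.*

*Proof.* Each $q_i$ is coercive. By strict convexity, the Pareto solutions are the minimizers of $\sum_if_iq_i$ with $f\in\Delta$. The proper ones correspond to strictly positive weights [8]. All these minimizers lie in the bounded set $\bigcup_i\{q_i\le q_i(0)\}$. Take a closed ball $A$ containing this set in its interior, and apply Theorem 3.6(ii) with $\psi=0$ and $\varphi_i(x,y)=\langle\nabla q_i(x),y-x\rangle$. □

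In the following examples, $C$ is a nonnegative orthant. The first shows that Theorem 3.6 covers solution sets that are not manifolds with boundary.

**Example 3.8.** On $A=[-2,2]^2$, consider the vector variational inequality with the three strongly monotone operators
$$(x_1+1,\ x_2),\qquad(x_1-1,\ x_2),\qquad(x_1,\ x_2-x_1).$$
Here $\xi(f)=(s,f_3s)$ with $s=f_2-f_1$. Thus
$$K=\{(s,ts)\mid0\le t\le1-|s|\},\qquad S=\{(s,ts)\mid0<t<1-|s|\}.$$
The set $K$ consists of two topological discs meeting at the origin, which is a proper solution of rank one. The set $D$ is a figure eight with its crossing point removed. In particular, $D$ is not closed.

The next two examples show that the threshold in Theorem 3.6(ii) is sharp in every dimension and that differentiability is needed.

**Example 3.9.** Let $1\le d\le n$, let $A$ be the closed unit ball, and let $L$ be a $d$-dimensional subspace. Choose a simplex in $L$, with vertices $a_0,\dots,a_d$, whose relative interior contains $A\cap L$. Put $\psi=0$ and $\varphi_i(x,y)=\langle x-a_i,y-x\rangle$.

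Then $\xi(f)$ is the projection of $\sum_if_ia_i$ onto $A$, so $S=K=A\cap L$. Each point of $K\cap\partial A$ has a weight with $T_f(x)=0$ and is therefore irregular. Hence $\dim K=d$ and $\dim\Gamma=d-1$, while $D=\emptyset$.

**Example 3.10** (compare [17, Remark 4]). Let $A=[-2,2]$, $\psi(x)=(2|x-1|,2|x+1|)$ and $\varphi(x,y)=x(y-x)(1,1)$. Then $\xi(t,1-t)$ is the projection of $4t-2$ onto $[-1,1]$. Thus $S=K=[-1,1]\subset\operatorname{int}A$, and again $D=\emptyset$.

## 4 Upper Semicontinuity of Proper Efficient Solution Sets

Upper semicontinuity restricts how the solution set can move near an improper solution. The following lemma is an instance of the classical active boundary argument; see [5].

**Lemma 4.1.** *Suppose that $S(\cdot)$ is u.s.c at $\mu_0$, and let $x\in D(\mu_0)$. Then there are neighborhoods $U$ of $x$ in $\mathbb R^n$ and $N$ of $\mu_0$ such that $S(\mu)\cap U\subset S(\mu_0)$ for all $\mu\in N$.*

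*Proof.* Otherwise there are $\mu_k\to\mu_0$ and $x_k\to x$ with $x_k\in S(\mu_k)\setminus S(\mu_0)$. The complement of $\{x,x_1,x_2,\dots\}$ is open and contains $S(\mu_0)$, but it contains no $S(\mu_k)$. □

Let $(A,F)$ be an admissible system without a parameter. Its *linear perturbation* is the admissible (PGS)
$$A(\mu)=A,\qquad F(x,y,\mu)=F(x,y)-\langle\mu,y-x\rangle e\qquad(\mu\in\mathbb R^n).\tag{4.1}$$
Its *translation along* $v\in\mathbb R^n$ is
$$A(t)=A+tv,\qquad F(x,y,t)=F(x-tv,y-tv)\qquad(t\in\mathbb R).$$
Here $\psi$ and $\varphi$ are extended outside $A$ by composition with the projection onto $A$. This system is also admissible, and $S(t)=S+tv$.

**Theorem 4.2.** *Let $(A,F)$ be admissible and almost regular. The following statements are equivalent.*

(a) *$V_W$ is a singleton.*

(b) *$S$ is closed.*

(c) *For every admissible (PGS) that equals $(A,F)$ at $\mu_0$, the mapping $S(\cdot)$ is u.s.c at $\mu_0$.*

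(d) *For the linear perturbation (4.1), the mapping $S(\cdot)$ is u.s.c at $0$.*

*If these statements fail, then the vectors $v$ for which $t\mapsto S+tv$ is u.s.c at $0$ span a subspace of dimension at most $\dim V_W-1<n$.*

*Proof.* If (a) holds, then $S(\mu_0)=V_W(\mu_0)$. Since $S(\mu)\subset V_W(\mu)$ and $V_W$ is u.s.c, (c) follows. Clearly (c) implies (d).

Suppose that (b) fails, and take $x=\xi(f)\in D$. Fix $\theta\in\Theta$, and for $0<t\le1$ put
$$f_t=(1-t)f+t\theta\in\Theta,\qquad\mu_t=T_{f_t}(x)-T_f(x).$$
Then $-(T_{f_t}(x)-\mu_t)=-T_f(x)\in N_A(x)$. By (3.2), applied to (4.1), we have $x\in S(\mu_t)$. But $\mu_t\to0$ as $t\to0$, while $S(0)$ lies in the open set $\mathbb R^n\setminus\{x\}$. So (d) fails. Hence (d) implies (b).

If (b) holds, then $D=\emptyset$, and Theorem 3.6(ii) gives $\dim V_W=0$. Since $V_W$ is connected, (a) follows.

Finally, suppose that these statements fail, and fix $x\in D$. Let $v_1,\dots,v_k$ be independent vectors whose translations are u.s.c at $0$. By Lemma 4.1, there is $\varepsilon>0$ such that
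$$y\in S\iff y+tv_i\in S$$
whenever $|t|<\varepsilon$ and both points lie in $\mathbb B(x,\varepsilon)$. Taking closures gives the same equivalence for $V_W$, and hence for $D$. Thus $x+\sum_it_iv_i\in D$ for all sufficiently small $t_i$. Therefore $k\le\dim D=\dim V_W-1$. □

For an arbitrary dependence on the parameter, upper semicontinuity forces the improper solutions to be assembled from countably many fixed pieces.

**Theorem 4.3.** *Let (PGS) be admissible, with $\Lambda$ separable. Let $\Lambda_0$ be the set of parameters at which the system is almost regular, $V_W$ is not a singleton, and $S(\cdot)$ is u.s.c. There is a countable family $\mathcal E$ of subsets of $\mathbb R^n$ such that, for every $\mu\in\Lambda_0$, the set $D(\mu)$ is a union of members of $\mathcal E$, one of which has dimension $\dim V_W(\mu)-1$.*

*In particular, if $\{\mu\mid x\in D(\mu)\}$ is countable for every $x$, then $\Lambda_0$ is countable. The same holds with "meager" in place of "countable".*

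*Proof.* Let $U$ and $N$ range over countable open bases of $\mathbb R^n$ and $\Lambda$. Put $S(N)=\bigcup_{\nu\in N}S(\nu)$, and let $\mathcal E$ consist of the sets
$$E(U,N)=(U\cap\operatorname{cl}S(N))\setminus S(N).$$
Let $\mu\in\Lambda_0$ and $x\in D(\mu)$. Lemma 4.1 gives basic sets $U\ni x$ and $N\ni\mu$ with $S(N)\cap U=S(\mu)\cap U$. Since $U$ is open, $E(U,N)=D(\mu)\cap U$. These relatively open sets cover $D(\mu)$. By (D1) and Theorem 3.6(ii), one of them has dimension $\dim V_W(\mu)-1\ge0$.

Choose a point in each nonempty member of $\mathcal E$. The resulting countable set meets $D(\mu)$ for every $\mu\in\Lambda_0$. This proves the last two assertions. □

**Corollary 4.4.** *Let $C=\mathbb R^2_+$, and let $\Lambda$ be separable and connected. Suppose that the admissible (PGS) is differentiable and has only regular solutions at every parameter. Let $x_1(\mu)$ and $x_2(\mu)$ solve the two single-criterion problems. If $S(\cdot)$ is u.s.c on $\Lambda$, then either $V_W$ is single-valued on $\Lambda$, or both $x_1$ and $x_2$ are constant.*

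*Proof.* By Lemma 3.4(i), each fiber of $\xi(\cdot,\mu)$ is the zero set of an affine map on the segment $\Delta$. So $\xi(\cdot,\mu)$ is constant or injective. In the injective case, $\mu\in\Lambda_0$ and $D(\mu)=\{x_1(\mu),x_2(\mu)\}$. These points lie in the union of the finite members of $\mathcal E$, which is countable.

The continuous map $x_1-x_2$ therefore has countable range, and so it is constant. If it is zero, then $V_W$ is single-valued. Otherwise $\Lambda_0=\Lambda$, so each $x_i$ has countable range and is constant. □

## 5 Upper Semicontinuity of the Efficient Solution Set

For vector variational inequalities with interior solutions, the obstruction also applies to the efficient solution set, which is the subject of [4, Theorem 3.3].

**Theorem 5.1.** *Let $F(x,y)=T(x)(y-x)$ be admissible, with $T$ continuous, and suppose that $V_W\subset\operatorname{int}A$. Then*
$$\dim(V_W\setminus V)=\dim V_W-1,$$
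*and all conclusions of Theorem 4.2 hold with $V$ in place of $S$. In particular, $V$ is closed if and only if it is a singleton. Under the linear perturbation (4.1), $V(\cdot)$ is u.s.c at $0$ if and only if $V$ is a singleton.*

*Proof.* All solutions are regular. Let $x\in D$. By Lemma 3.4(iii), there is $u$ with $T(x)u\in C\setminus\{0\}$. For small $t>0$ we have $x-tu\in A$ and
$$F(x,x-tu)=-tT(x)u\in-C\setminus\{0\}.$$
Thus $x\notin V$, and so $V=S$. The dimension formula now follows from Theorem 3.6(ii).

By the upper semicontinuity of $V_W$, small linear perturbations are again vector variational inequalities with interior solutions. The same is true of all translations. Hence $V=S$ for these systems too. This transfers (b), (d) and the assertion on translations from Theorem 4.2. Finally, the proof that (a) implies (c) applies to $V$, because $S(\mu)\subset V(\mu)\subset V_W(\mu)$. □

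## References

[1] M. Bestvina and G. Mess, The boundary of negatively curved groups, *J. Amer. Math. Soc.* 4 (1991) 469–481.

[2] G.E. Bredon, *Sheaf Theory*, 2nd ed., Springer, New York, 1997.

[3] A. Cellina, Approximation of set valued functions and fixed point theorems, *Ann. Mat. Pura Appl.* 82 (1969) 17–24.

[4] C.R. Chen and S.J. Li, On the solution continuity of parametric generalized systems, *Pac. J. Optim.* 6 (2010) 141–151.

[5] S. Dolecki and S. Rolewicz, Metric characterizations of upper semicontinuity, *J. Math. Anal. Appl.* 69 (1979) 146–152.

[6] R. Engelking, *Dimension Theory*, North-Holland, Amsterdam, 1978.

[7] B. Gebken, S. Peitz and M. Dellnitz, On the hierarchical structure of Pareto critical sets, *J. Global Optim.* 73 (2019) 891–913.

[8] A.M. Geoffrion, Proper efficiency and the theory of vector maximization, *J. Math. Anal. Appl.* 22 (1968) 618–630.

[9] X.H. Gong, Connectedness of the solution sets and scalarization for vector equilibrium problems, *J. Optim. Theory Appl.* 133 (2007) 151–161.

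[10] X.H. Gong, Continuity of the solution set to parametric weak vector equilibrium problems, *J. Optim. Theory Appl.* 139 (2008) 35–46.

[11] X.H. Gong and J.C. Yao, Lower semicontinuity of the set of efficient solutions for generalized systems, *J. Optim. Theory Appl.* 138 (2008) 197–205.

[12] C.R. Guilbault and C.J. Tirel, On the dimension of Z-sets, arXiv:1307.3663 (2013).

[13] N. Hamada, K. Hayano, S. Ichiki, Y. Kabata and H. Teramoto, Topology of Pareto sets of strongly convex problems, *SIAM J. Optim.* 30 (2020) 2659–2686.

[14] V.T. Hieu, Disconnectedness and unboundedness of the solution sets of monotone vector variational inequalities, arXiv:1804.01078 (2018).

[15] W. Hurewicz, Sur la dimension des produits cartésiens, *Ann. of Math.* 36 (1935) 194–197.

[16] G.M. Lee, D.S. Kim, B.S. Lee and N.D. Yen, Vector variational inequality as a tool for studying vector optimization problems, *Nonlinear Anal.* 34 (1998) 745–765.

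[17] Y. Mizota, N. Hamada and S. Ichiki, All unconstrained strongly convex problems are weakly simplicial, arXiv:2106.12704 (2021).
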